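# Mixture martingales behind a flexible class of sharp confidence sequences

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Mixing likelihood ratios over a prior gives confidence sequences with finite-sample guarantees but an implicit boundary. Prescribing the boundary and calibrating it with a Wiener process gives asymptotic guarantees. We ask whether the prescribed boundaries of Gnettner and Kirch come from a prior after all. In their two-parameter family, the two-sided boundaries do so at all small levels if both parameters are positive, and at no level otherwise. At the centre of the parameter range, every level up to 0.05 is covered. A general one-sided boundary comes from a prior at every level if and only if it is a Bernstein function. Whenever a prior exists, the asymptotic critical value is valid in finite samples for all sub-Gaussian processes. The priors are built from the passage of a subordinator below a parabola, which also extends Kolmogorov's alternating series to all these boundaries.

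## 1. Introduction

For iid observations with mean $\mu_X$, Gnettner and Kirch (2025) show that the open intervals

$$C_t(m;\alpha)=\hat\mu_t\pm\hat\sigma_t\,\frac{\sqrt m}{t}\,g(t/m),\qquad g=c_\alpha(\rho)/\rho,\tag{1}$$

cover $\mu_X$ simultaneously for all $t\in\mathbb N$ with probability tending to $1-\alpha$ as $m\to\infty$. Here $\rho$ is a weight function, and $c_\alpha(\rho)$ is the $(1-\alpha)$-quantile of $\sup_{s>0}|\rho(s)W(s)|$ for a standard Wiener process $W$. They recommend

$$1/\rho(s)=s^{\gamma_1}(1+s)^{1-\gamma_1-\gamma_2},\qquad 0\leqslant\gamma_1,\gamma_2<1/2.\tag{2}$$

The method of mixtures (Robbins, 1970; Robbins and Siegmund, 1970) starts instead from a measure $F$ and defines the boundary $g$ by

$$h_F(g(s),s)=1\quad\text{for all }s>0,\qquad\text{where }h_F(x,s)=\int e^{\theta x-\theta^2s/2}\,F(d\theta).\tag{3}$$

Such boundaries are rarely explicit. On the other hand, the resulting tests threshold a Bayes factor and are valid in finite samples over large nonparametric classes (Howard et al., 2021). Recent work on time series (Kutta and Shao, 2026) and on bounded horizons (Mathis and Waudby-Smith, 2026) provides, like (1), asymptotic guarantees.

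In this paper, we ask whether the boundaries given by (2) solve (3) for some $F$. After time inversion, the one-sided question is an instance of the inverse method of images (Lerche, 1986). For that problem, Lo et al. (2002) construct approximate solutions, and Christensen et al. (2024) give sufficient conditions for existence by linear programming duality. We construct $F$ probabilistically, using the fact that (2) is the Laplace exponent of a subordinator. In the two-sided problem, which is the one relevant to (1), the construction produces a signed measure. The main work is to decide its sign.

Section 2 states the answer for confidence sequences and Section 3 treats one-sided tests. Section 4 develops the boundary crossing theory from which both follow.

## 2. Finite-sample coverage for the location problem

We use the conditions of Gnettner and Kirch (2025), restricted to strictly positive weights.

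**Assumption $\mathcal B$.** The function $\rho:(0,\infty)\to(0,\infty)$ is continuous. For some $\gamma_1,\gamma_2\in[0,1/2)$, it satisfies $\rho(s)=O(s^{-\gamma_1})$ as $s\to0$ and $\rho(s)=O(s^{\gamma_2-1})$ as $s\to\infty$.

For $g=c/\rho$ with $c>0$, put

$$\tau^{(o)}=\inf\{s>0:W(s)\geqslant g(s)\},\qquad\tau=\inf\{s>0:|W(s)|\geqslant g(s)\}.$$

By the law of the iterated logarithm, $\rho W$ is a Gaussian element of $C_0(0,\infty)$. It has full support because its Cameron–Martin space is dense. Hence both times are a.s. positive and fall into any given open interval with positive probability. The suprema of $\rho W$ and $|\rho W|$ are a.s. positive, so they have continuous distributions (Tsirelson, 1975). Thus $c\mapsto\mathbb P(\tau^{(o)}<\infty)$ and $c\mapsto\mathbb P(\tau<\infty)$ are decreasing bijections from $(0,\infty)$ to $(0,1)$. Their inverses are the critical values $c_\alpha^{(o)}(\rho)$ and $c_\alpha(\rho)$.

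**Definition 2.1.** We call $g$ a *one-sided mixture boundary* if (3) holds for a finite measure $F$ on $(0,\infty)$. We call it a *two-sided mixture boundary* if (3) holds for a finite symmetric measure $F$ on $\mathbb R\setminus\{0\}$. In both cases $F$ is called a *mixing measure*.

**Definition 2.2.** An adapted process $(S_t,V_t)_{t\in\mathbb N_0}$ with $S_0=V_0=0$ and $V$ nondecreasing is a *sub-Gaussian pair* if $\exp(\theta S_t-\theta^2V_t/2)$ is a supermartingale for every $\theta\in\mathbb R$. It *crosses* $g$ if $S_t\geqslant g(V_t)$ for some $t$ with $V_t>0$. It crosses $\pm g$ if the same holds with $|S_t|$.

There are two standard examples in the location problem.

- If the errors $X_t-\mu_X$ are conditionally sub-Gaussian with variance proxy $\sigma^2$, take $S_t=\sum_{i\leqslant t}(X_i-\mu_X)/(\sigma\sqrt m)$ and $V_t=t/m$. Crossing $\pm g$ is then exactly the miscoverage event of (1) with $\sigma$ in place of $\hat\sigma_t$.
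- If the errors are conditionally symmetric, take $S_t=\sum_{i\leqslant t}(X_i-\mu_X)/\sqrt m$ and $V_t=\sum_{i\leqslant t}(X_i-\mu_X)^2/m$. No moments are needed (de la Peña, 1999).

The next proposition gives the statistical meaning of Definition 2.1. The implication from mixtures to coverage is classical. The converse is a duality argument in the spirit of Christensen et al. (2024).

**Proposition 2.3.** *Let Assumption $\mathcal B$ hold and $\alpha\in(0,1)$. Then $g=c_\alpha(\rho)/\rho$ is a two-sided mixture boundary if and only if every sub-Gaussian pair crosses $\pm g$ with probability at most $\alpha$. The analogous one-sided statement holds for $g=c^{(o)}_\alpha(\rho)/\rho$. In both cases, a mixing measure has mass $\alpha$.*

Our main result is the following.

**Theorem 2.4.** *Let $\rho$ be given by (2) and $g=c_\alpha(\rho)/\rho$.*

*(a) If $\gamma_1=0$ or $\gamma_2=0$, then $g$ is not a two-sided mixture boundary for any $\alpha\in(0,1)$.*

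*(b) If $\gamma_1,\gamma_2>0$, then $g$ is a two-sided mixture boundary for all sufficiently small $\alpha$. It suffices that $c_\alpha(\rho)\geqslant50/\min(\gamma_1,\gamma_2)$.*

*(c) If $\gamma_1=\gamma_2=1/4$, then $g$ is a two-sided mixture boundary for every $\alpha\leqslant0.05$.*

In cases (b) and (c), the unchanged asymptotic critical value therefore gives coverage at least $1-\alpha$ for every $m$ in both examples above. The proposition and the theorem are proved in Section 4.

**Remark 2.5.** Some restriction on the level is unavoidable. If $g(s)\leqslant\sqrt s$ for one $s$, then $\cosh z\leqslant e^{z^2/2}$ gives $h_F(g(s),s)\leqslant\alpha<1$ for every symmetric $F$ of mass $\alpha$.

## 3. One-sided sequential tests and Bernstein functions

For one-sided tests the obstruction in Remark 2.5 disappears. Recall that $g$ is a *Bernstein function* if

$$g(s)=d_0+d_1s+\int_0^\infty(1-e^{-sw})\,\Pi(dw)\tag{4}$$

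with $d_0,d_1\geqslant0$ and a measure $\Pi$ satisfying $\int\min(w,1)\,\Pi(dw)<\infty$. This class is closed under finite pointwise limits (Schilling et al., 2012, Chapter 3).

**Theorem 3.1.** *Under Assumption $\mathcal B$, the following are equivalent.*

*(i) $1/\rho$ is a Bernstein function.*

*(ii) For every $\alpha\in(0,1)$, $c_\alpha^{(o)}(\rho)/\rho$ is a one-sided mixture boundary.*

*(iii) For every $\alpha\in(0,1)$, every sub-Gaussian pair crosses $c_\alpha^{(o)}(\rho)/\rho$ with probability at most $\alpha$.*

**Proof.** Proposition 2.3 gives the equivalence of (ii) and (iii), and Theorem 4.1(a) below shows that (i) implies (ii).

Assume (ii). For $c\leqslant1$, let $F_c$ be a mixing measure of $c/\rho$. Its mass is less than one, so

$$\phi_c(s)=1-h_{F_c}(0,s)=1-F_c(\mathbb R)+\int(1-e^{-\theta^2s/2})\,F_c(d\theta)$$

is a Bernstein function. By (3), also $\phi_c(s)=\int(e^{c\theta/\rho(s)}-1)e^{-\theta^2s/2}F_c(d\theta)$. Put $m_c=\int\min(\theta,1)F_c(d\theta)>0$. For every $\varepsilon>0$, the two formulas give

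$$(1-e^{-\varepsilon^2/2})\,F_c([\varepsilon,\infty))\leqslant\phi_c(1)\leqslant C\,c\,m_c,$$

where $C$ does not depend on $c$. Hence the probability measures $Q_c(d\theta)=\min(\theta,1)F_c(d\theta)/m_c$ converge weakly to $\delta_0$ as $c\to0$. It follows that

$$\frac{\phi_c(s)}{c\,m_c}=\int\frac{e^{c\theta/\rho(s)}-1}{c\min(\theta,1)}\,e^{-\theta^2s/2}\,Q_c(d\theta)\longrightarrow\frac1{\rho(s)}.$$

Indeed, the integrand is bounded and tends to $1/\rho(s)$ as $\theta\to0$, both uniformly in $c\leqslant1$. This proves (i). □

Every weight in (2) satisfies (i). The function $g=c/\rho$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself. It is therefore a complete Bernstein function (Schilling et al., 2012, Theorem 6.2). We have $d_0=c\,\mathbb 1\{\gamma_1=0\}$ and $d_1=c\,\mathbb 1\{\gamma_2=0\}$. By Stieltjes inversion, $\Pi$ has the density

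$$\nu(w)=\frac c\pi\int_0^\infty e^{-wv}\,v^{\gamma_1}|1-v|^{1-\gamma_1-\gamma_2}\left[\sin(\pi\gamma_1)\mathbb 1_{\{v<1\}}+\sin(\pi\gamma_2)\mathbb 1_{\{v>1\}}\right]dv.\tag{5}$$

The one-sided result also limits the loss of coverage outside cases (b) and (c) of Theorem 2.4.

**Corollary 3.2.** *Let Assumption $\mathcal B$ hold and let $1/\rho$ be a Bernstein function. Then every sub-Gaussian pair crosses $\pm c_\alpha(\rho)/\rho$ with probability at most $2(1-\sqrt{1-\alpha})$. For $\alpha=0.05$ this is less than $0.0507$.*

**Proof.** Let $p=\mathbb P(\tau^{(o)}<\infty)$ for $g=c_\alpha(\rho)/\rho$. Theorem 3.1, applied to $(S,V)$ and $(-S,V)$, gives the bound $2p$. The event $\{W\leqslant g\}$ is decreasing in the increments of $W$, while $\{W\geqslant-g\}$ is increasing. Harris' inequality on finite grids and a passage to the limit yield $1-\alpha\leqslant(1-p)^2$. □

**Remark 3.3.** Concavity and analyticity do not suffice at any level. The function $g(s)=c(3+s-3e^{-2s}+e^{-3s})$ is entire, and it is positive, increasing and concave on $(0,\infty)$. Equation (3) would extend analytically to $\operatorname{Re}s>0$. At $z=1+i\pi$, however, $0<\operatorname{Re}g(z)<g(1)$, so that $|h_F(g(z),z)|\leqslant h_F(\operatorname{Re}g(z),1)<1$.

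## 4. Underlying boundary crossing theory

For a Bernstein function $g$, let $L$ be the subordinator with $\mathbb Ee^{-sL(T)}=e^{-Tg(s)}$. It has drift $d_1$ and Lévy measure $\Pi$, and it is killed, i.e. sent to $\infty$, at rate $d_0$. For a starting point $(\xi,y)$ with $\xi\leqslant0$ and $y\geqslant\xi^2/2$, define the *passage point*

$$\Theta=\inf\{\theta>\xi:\ y+L(\theta-\xi)<\theta^2/2\}\in[\sqrt{2y},\infty].$$

Let $\Theta_1$ be the passage point from $(0,0)$. Given $\Theta_n=\eta<\infty$, let $\Theta_{n+1}$ be the passage point of an independent copy of $L$ from the mirror image $(-\eta,\eta^2/2)$. Set $\Theta_{n+1}=\infty$ if $\Theta_n=\infty$. Write $F_n$ for the law of $\Theta_n$ restricted to $[0,\infty)$, and $p_n$ for its mass.

**Theorem 4.1.** *Let Assumption $\mathcal B$ hold and let $g=c/\rho$ be a Bernstein function.*

*(a) $F_1$ is a one-sided mixing measure of $g$. If $L_\rho$ denotes the subordinator with exponent $1/\rho$, then*

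$$\sup_{s>0}\rho(s)W(s)\overset{\mathcal D}{=}\sup_{T>0}\frac T{\sqrt{2L_\rho(T)}}.\tag{6}$$

*(b) We have $p_n\leqslant p_1^n$ with $p_1<1$, and*

$$\mathbb P\Big(\sup_{s>0}|\rho(s)W(s)|\geqslant c\Big)=2\sum_{n\geqslant1}(-1)^{n-1}p_n.\tag{7}$$

*(c) $g$ is a two-sided mixture boundary if and only if $G=\sum_{n\geqslant1}(-1)^{n-1}F_n$ is nonnegative. The mixing measure is then the sum of $G$ and its mirror image.*

For $g(s)=c(1+s)$, the subordinator is a drift $c$ killed at rate $c$. On survival $\Theta_n=2nc$, and the total running time is $2n^2c$. Thus $p_n=e^{-2n^2c^2}$, and (7) is Kolmogorov's series (cf. Doob, 1949).

We need one lemma for each of the two processes. Part (a) of the first is the martingale argument of Robbins and Siegmund (1970).

**Lemma 4.2.** *Let Assumption $\mathcal B$ hold, $g=c/\rho$ and $\alpha=\mathbb P(\tau<\infty)$.*

*(a) Let $F$ be a finite symmetric signed measure with $F(\{0\})=0$ such that $h_F$ is bounded on $\{|x|\leqslant g(s)\}$. Then $F(\mathbb R)=\mathbb E[h_F(g(\tau),\tau);\tau<\infty]$. For a Wiener process started in $0$ at time $s$, the corresponding expectation equals $h_F(0,s)$.*

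*(b) Let $F\geqslant0$ be symmetric with mass at most $\alpha$ and $h_F(g(s),s)\geqslant1$ for all $s>0$. Then $F$ is a mixing measure.*

*Both parts also hold for $\tau^{(o)}$, measures on $[0,\infty)$ and the region $\{x\leqslant g(s)\}$.*

**Proof.** (a) The process $h_F(W(s),s)$, $s>0$, is a continuous $L^1$-bounded martingale. It tends to $F(\mathbb R)$ as $s\to0$, by backward martingale convergence and Blumenthal's law. Its limit as $s\to\infty$ is zero: the contribution of $|\theta|\geqslant\varepsilon$ vanishes because $W(s)/s\to0$, and the remainder has $L^1$-norm at most $|F|((-\varepsilon,\varepsilon))$. Optional stopping proves the claim.

(b) We have $\mathbb E[e^{\theta W(\tau)-\theta^2\tau/2};\tau<\infty]\leqslant1$, with value $\alpha$ at $\theta=0$. Therefore

$$\alpha\leqslant\mathbb E[h_F(g(\tau),\tau);\tau<\infty]\leqslant F(\mathbb R)-(1-\alpha)F(\{0\})\leqslant\alpha.$$

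Hence $F(\{0\})=0$, and $h_F(g(\tau),\tau)=1$ a.s. on $\{\tau<\infty\}$. Since $\tau$ charges every open interval, (3) follows by continuity. The one-sided proofs are identical. □

**Lemma 4.3.** *For any Bernstein function $g$ and $s>0$, the passage point from $(\xi,y)$ satisfies*

$$\mathbb E\big[e^{\Theta g(s)-\Theta^2s/2};\ \Theta<\infty\big]=e^{\xi g(s)-sy}.$$

**Proof.** The process $M(\theta)=\exp\{\theta g(s)-s(y+L(\theta-\xi))\}$, $\theta\geqslant\xi$, is a martingale. Since $L$ is right-continuous and has no downward jumps, $y+L(\Theta-\xi)=\Theta^2/2$ on $\{\Theta<\infty\}$. For $\theta\leqslant\Theta$ we have $M(\theta)\leqslant e^{\theta g(s)-\theta^2s/2}$, which is bounded and tends to zero as $\theta\to\infty$. Optional stopping completes the proof. □

**Proof of Theorem 4.1.** (a) Markov's inequality gives $\mathbb P(L(T)<2T^2)\leqslant\exp(2-Tg(T^{-2}))$. By Assumption $\mathcal B$, this is summable along $T=2^{-j}$. The Borel–Cantelli lemma and monotonicity of $L$ show that $\Theta_1>0$ a.s. By Lemma 4.3, $F_1$ is thus a mixing measure, and by Lemma 4.2(a), $p_1=\mathbb P(\tau^{(o)}<\infty)<1$. Taking $L=L_\rho(c\,\cdot)$, we see that $\Theta_1<\infty$ exactly when the right-hand side of (6) exceeds $c$. As $c$ is arbitrary, (6) follows.

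(b) For later use, we start the chain from $(0,y)$ with $y\geqslant0$ and write $F_n^y$, $p_n^y$ and $G^y$. Lemma 4.3 gives

$$h_{F_1^y}(g(s),s)=e^{-sy},\qquad h_{F_{n+1}^y}(g(s),s)=h_{F_n^y}(-g(s),s)\leqslant p_n^y.\tag{8}$$

The one-sided version of Lemma 4.2(a) now yields $p_{n+1}^y\leqslant p_1p_n^y$. In particular, $G^y$ is a finite signed measure. Let $\bar G^y$ be the sum of $G^y$ and its mirror image. By (8), $|h_{\bar G^y}|\leqslant2(1+\sum_np_n^y)$ on $\{|x|\leqslant g(s)\}$, and the alternating sum telescopes on the boundary. With Lemma 4.2(a), we obtain

$$h_{\bar G^y}(g(s),s)=e^{-sy},\qquad\bar G^y(\mathbb R)=\mathbb E[e^{-y\tau};\tau<\infty].\tag{9}$$

For $y=0$ this proves (7).

(c) If $G\geqslant0$, then $\bar G^0$ is a mixing measure by (9). Conversely, let $F$ be a two-sided mixing measure. Lemma 4.2(a) gives $h_F(0,s)=h_{\bar G^0}(0,s)$ for all $s>0$. By symmetry and uniqueness of Laplace transforms, $F=\bar G^0$. □

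**Proof of Proposition 2.3.** A mixing measure has mass $\alpha$ by Lemma 4.2(a). The nonnegative supermartingale $h_F(S_t,V_t)$ thus starts at $\alpha$ and is at least one at a crossing. Ville's inequality gives the bound.

For the converse, let $e(\theta,s)=\cosh(\theta g(s))e^{-\theta^2s/2}$ in the two-sided case and $e(\theta,s)=e^{\theta g(s)-\theta^2s/2}$ in the one-sided case. We claim that

$$M:=\max_{\theta\geqslant0}\sum_jw_j\,e(\theta,s_j)\geqslant1/\alpha\tag{10}$$

for any finitely many $s_j>0$ and probability weights $w_j$.

Otherwise, choose $a$ with $\alpha<a<1/M\leqslant1$. Let $(S_1,V_1)=(g(s_j),s_j)$ with probability $aw_j$, attaching a fair random sign to $S_1$ in the two-sided case. With probability $1-a$, let $(S_1,V_1)=(-x,v)$, where $x$ is chosen so that $\mathbb ES_1=0$.

The function $\theta\mapsto\mathbb Ee^{\theta S_1-\theta^2V_1/2}$ has value one and derivative zero at the origin, and its second derivative there is negative for large $v$. As it is nonincreasing in $v$, it is at most one on a fixed neighbourhood of the origin for all large $v$. Outside that neighbourhood it is at most $aM+o(1)<1$, uniformly as $v\to\infty$. Keeping the pair constant after time one, we obtain a sub-Gaussian pair that crosses with probability at least $a>\alpha$. This contradiction proves (10).

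The measures on $[0,\infty)$ of mass at most $\alpha$ form a convex, vaguely compact set, and $e(\cdot,s)$ vanishes at infinity. By (10) and the separating hyperplane theorem, any finitely many of the constraints $\int e(\theta,s)F(d\theta)\geqslant1$ can be met in this set. By compactness, one $F$ meets all of them. We symmetrise it in the two-sided case and apply Lemma 4.2(b). □

**Proof of Theorem 2.4(a).** First let $\gamma_2=0$. Then $g(s)-cs$ is bounded, so $L$ is a drift $c$ plus a possibly killed compound Poisson process with absolutely continuous jumps. The drift forces $\Theta_n\geqslant2nc$, so $F_n(\{4c\})=0$ for $n\geqslant3$. Moreover, $F_1(\{4c\})\leqslant\mathbb P(L(4c)=8c^2)=0$. With positive probability there is neither a jump nor killing in the first two stages, and then $\Theta_2=4c$. Hence $G(\{4c\})<0$, and Theorem 4.1(c) applies.

Now let $\gamma_1=0<\gamma_2$. Then $g(s)=\tilde g(1+s)$ with $\tilde g(s)=cs^{1-\gamma_2}$. We mark the objects built from $\tilde g$ with a tilde. Up to a finite stopping time $T$ and on survival, the law of $L$ has density $e^{-\tilde L(T)}$ with respect to that of $\tilde L$. The heights gained in the first $n$ stages add up to $\Theta_n^2/2$, so

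$$F_n(d\theta)=e^{-\theta^2/2}\tilde F_n(d\theta).$$

In particular, $\tilde U=\sum_n\tilde F_n$ is finite on bounded sets and has no atom at zero.

The equalities in (8) hold for $\tilde g$, because Lemma 4.3 does not require Assumption $\mathcal B$. Telescoping them gives $\int2\sinh(\theta\tilde g(s))e^{-\theta^2s/2}\,\tilde U(d\theta)\leqslant1$. The same integral with $\cosh$ is therefore finite, and the alternating sum yields

$$\int2\cosh(\theta\tilde g(s))\,e^{-\theta^2s/2}\,\tilde G(d\theta)=1\qquad\text{for all }s>0.$$

Suppose that $G\geqslant0$, so that $\tilde G\geqslant0$. Using $\cosh\geqslant1$ and letting $s\to0$, we find that $2\tilde G$ has mass at most one. For small $s$, however, $\tilde g(s)\leqslant\sqrt s$, and hence $\cosh(\theta\tilde g(s))e^{-\theta^2s/2}<1$ for all $\theta>0$. This contradicts the last display. □

We turn to positivity. From now on, $g=c/\rho$ is a Bernstein function, Assumption $\mathcal B$ holds, and $\Pi$ has a density $\nu$ such that, for some $\kappa\in(0,1]$,

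$$k(w):=w\,\nu(w)\geqslant\kappa\,g(1/w)\qquad\text{for all }w>0.\tag{11}$$

The integrability condition on $\Pi$ then forces $d_0=d_1=0$. Furthermore, $\nu(w)$ is bounded below by a positive multiple of $w^{-3/2}$, so $\operatorname{Re}g(1+iv)$ grows at least like $|v|^{1/2}$. By Laplace inversion, $L(T)$ has a density $q_T(x)$ that is smooth in $(T,x)\in(0,\infty)\times\mathbb R$. The Laplace transforms of $k$ and of $\bar\Pi(w)=\Pi((w,\infty))$ are $g'(s)$ and $g(s)/s$. Consequently,

$$x\,q_T(x)=T\,(k*q_T)(x),\qquad\partial_T\,\mathbb P(L(T)<x)=-(\bar\Pi*q_T)(x).\tag{12}$$

**Proposition 4.4.** *In this setting, $g$ is a two-sided mixture boundary if*

$$q_{T_1}(x)\geqslant q_{T_2}(x)\qquad\text{whenever }0<T_1<T_2\text{ and }x=T_1T_2/2.\tag{13}$$

**Proof.** We derive two first-passage equations of the type used for diffusions by Fortet (1943), and combine them so that (13) makes the resulting kernel nonnegative.

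*Step 1: an equation for one passage.* Fix a starting point $(\xi,y)$ with $y>0$, and let $H$ be the law of its passage point. Put $Z(\theta)=\theta^2/2-y-L(\theta-\xi)$ and

$$Q(\theta)=q_{\theta-\xi}(\theta^2/2-y),\qquad Q_\eta(\theta)=q_{\theta-\eta}\big((\theta^2-\eta^2)/2\big).$$

For $v>0$, consider

$$J(v)=\mathbb P(Z(v)>0)+\mathbb E\int_\xi^v\bar\Pi(Z(\theta))\,\mathbb 1\{Z(\theta)>0\}\,d\theta.$$

The second identity in (12) gives $J(v)=\int_0^v\theta Q(\theta)\,d\theta$.

Let $J_\eta$ be the same functional for a start in $(\eta,\eta^2/2)$ with $\eta>0$. As there is no drift, $L(T)/T\to0$ a.s. as $T\to0$ (Bertoin, 1996, Chapter III). For this start, therefore, $\mathbb P(Z(v)>0)\to1$ as $v\downarrow\eta$, and

$$J_\eta(v)=1+\int_\eta^v\theta\,Q_\eta(\theta)\,d\theta,\qquad v>\eta.\tag{14}$$

For the original start, $Z\leqslant0$ up to $\Theta$ and $Z(\Theta)=0$. The strong Markov property gives $J(v)=\int_{(0,v)}J_\eta(v)H(d\eta)$. Thus $H$ has a density $H'$ on $(0,\infty)$, and for almost every $\theta$,

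$$\theta Q(\theta)=H'(\theta)+\int_0^\theta\theta\,Q_\eta(\theta)\,H(d\eta).$$

Applying the strong Markov property to $\mathbb E[k(Z(\theta));Z(\theta)>0]$ and using the first identity in (12), we also get

$$\frac{\theta^2/2-y}{\theta-\xi}\,Q(\theta)=\int_0^\theta\frac{\theta+\eta}2\,Q_\eta(\theta)\,H(d\eta).$$

Subtracting twice this equation from the previous one yields

$$H'(\theta)=\Big(\theta-\frac{\theta^2-2y}{\theta-\xi}\Big)Q(\theta)+\int_0^\theta\eta\,Q_\eta(\theta)\,H(d\eta).\tag{15}$$

*Step 2: the alternating sum.* The bracket in (15) equals $2y/\theta$ for the start $(0,y)$, and it equals $\eta$ for the start $(-\eta,\eta^2/2)$. For $0<\eta<\theta$, define

$$A(\eta,\theta)=\eta\,Q_\eta(\theta),\qquad B(\eta,\theta)=\eta\,Q_{-\eta}(\theta),$$

and write $(fA)(\theta)=\int_0^\theta f(\eta)A(\eta,\theta)\,d\eta$. Fix $y>0$ and put $f_0(\theta)=(2y/\theta)\,q_\theta(\theta^2/2-y)\geqslant0$. By (15), the measures $F_n^y$ have densities $f_n$ with

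$$f_1=f_0+f_1A,\qquad f_{n+1}=f_nB+f_{n+1}A\quad(n\geqslant1).$$

All terms are nonnegative and $\sum_{n\geqslant1}f_n$ is integrable. The density $f$ of $G^y$ therefore satisfies

$$f=f_0+f(A-B).$$

Condition (13) with $T_1=\theta-\eta$ and $T_2=\theta+\eta$ says precisely that $A\geqslant B$. The negative part of $f$ thus obeys $f^-\leqslant f^-A$.

*Step 3: $f^-$ vanishes.* Let $\eta_0=\sqrt{2y}$, and choose $\varepsilon>0$ such that $\mathbb P(L(T)>\eta_0T\text{ for some }T\leqslant\varepsilon)\leqslant1/3$. For a start in $(\eta,\eta^2/2)$ with $\eta\geqslant\eta_0$, let $N$ count the jumps of $Z$ from a positive to a negative value during $(\eta,\eta+\varepsilon]$. Between two such jumps $Z$ must return to zero, so $\mathbb P(N\geqslant j)\leqslant3^{-j}$ by the strong Markov property. By the compensation formula, $\mathbb EN$ is the second term in the definition of $J_\eta(\eta+\varepsilon)$. Hence (14) gives

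$$\int_\eta^{\eta+\varepsilon}A(\eta,\theta)\,d\theta\leqslant\mathbb EN\leqslant1/2.$$

If $f^-=0$ a.e. on $(0,v)$ for some $v\geqslant\eta_0$, it follows that $\int_v^{v+\varepsilon}f^-\leqslant\frac12\int_v^{v+\varepsilon}f^-$. Since $f=0$ on $(0,\eta_0)$, induction shows that $G^y\geqslant0$.

Finally, let $F$ be a vague limit point of $\bar G^y$ as $y\downarrow0$. By (9), $F$ has mass at most $\mathbb P(\tau<\infty)$ and satisfies (3). Lemma 4.2(b) completes the proof. □

We verify (13) with two tools. The first extends a monotonicity property familiar for self-decomposable laws (cf. Sato and Yamazato, 1978).

**Lemma 4.5.** *(a) Let $\varphi,\ell>0$ be functions on $(0,\infty)$ whose Laplace transforms are finite on $(0,\infty)$ and satisfy $\hat\varphi'=-\hat\ell\,\hat\varphi$. If $Tk\geqslant\ell$ on $(0,x]$, then $q_T=\varphi*\mu$ a.e. on $(0,x]$ for a finite measure $\mu$ on $[0,\infty)$. In particular, if $Tk\geqslant1$ on $(0,x]$, then $q_T$ is nondecreasing there.*

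*(b) For $T_1<T_2$, we have $q_{T_1}(x)\geqslant q_{T_2}(x)$ provided that*

$$x\sup_{w\leqslant x}q_{T_2-T_1}(w)\leqslant T_1\inf_{0<w\leqslant x}k(w).$$

**Proof.** (a) The function $e^{-w}\varphi(w)/\hat\varphi(1)$ is the density of the driftless infinitely divisible law with Lévy density $e^{-w}\ell(w)/w$. Deleting the jumps larger than $x$ changes this law on $[0,x]$ only by a constant factor. Exponential tilting then shows that the law with Lévy density $\mathbb 1_{\{w\leqslant x\}}\ell(w)/w$ has a density proportional to $\varphi$ on $(0,x]$. By assumption, this law is a convolution factor of the law of $L(T)$. The last claim is the case $\varphi=\ell=1$.

(b) Multiply the assumed inequality by $\mathbb P(L(T_1)\leqslant x)$. The left-hand side is then at least $xq_{T_2}(x)$. By (12), the right-hand side is at most $xq_{T_1}(x)$. □

**Proposition 4.6.** *If (11) holds and $g(s)\geqslant\frac5{4\kappa}\sqrt s$ for all $s>0$, then $g$ is a two-sided mixture boundary.*

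Condition (11) does not depend on $c$, so the proposition covers all small levels for every weight that satisfies it.

**Proof.** We check (13). Put $v_i=\kappa T_i\,g(1/x)$, so that $v_1v_2=2\kappa^2x\,g(1/x)^2>3$ and $T_1k\geqslant v_1$ on $(0,x]$. Let $T=T_2-T_1$. If $v_1\geqslant1$, then $q_{T_1}$ is nondecreasing on $(0,x]$, and (13) follows from $q_{T_2}=q_{T_1}*q_T$.

If $v_1<1$, then $\kappa Tg(1/x)=v_2-v_1\geqslant2/v_1>2$. Concavity gives $g(1/(2x))\geqslant g(1/x)/2$. Hence $Tk\geqslant1$ on $(0,2x]$, and $q_T$ is nondecreasing there. It follows that

$$x\sup_{w\leqslant x}q_T(w)\leqslant\mathbb P(L(T)\leqslant2x)\leqslant e^{2-Tg(1/x)}\leqslant e^{2-2/v_1}\leqslant v_1,$$

and Lemma 4.5(b) applies. □

**Proof of Theorem 2.4(b).** Let $\gamma=\min(\gamma_1,\gamma_2)$. By (5),

$$\frac{k(w)}{g(1/w)}\geqslant\frac{\sin(\pi\gamma)}\pi\int_0^\infty e^{-v}\,v^{\gamma_1}\Big(\frac{|w-v|}{1+w}\Big)^{1-\gamma_1-\gamma_2}dv.$$

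Restrict the integral to $v\geqslant3/2$ if $w\leqslant1$, and to $1/4\leqslant v\leqslant1/2$ if $w>1$. On these sets $v$ and $|w-v|/(1+w)$ are at least $1/4$, and $e^{-v}$ integrates to at least $1/6$. Since $\sin(\pi\gamma)\geqslant2\gamma$, (11) holds with $\kappa=\gamma/40$. As $g(s)\geqslant c\sqrt s$, Proposition 4.6 applies for $c\geqslant50/\gamma$. □

**Proof of Theorem 2.4(c).** Here $g(s)=cs^{1/4}(1+s)^{1/2}$, so that

$$c\sqrt{2s}\leqslant g(s)\leqslant c(1+s)/\sqrt2.\tag{16}$$

For $c=1.9$, the upper bound and Kolmogorov's series give $\mathbb P(\tau<\infty)\geqslant2(e^{-c^2}-e^{-4c^2})>0.054$. It therefore suffices to verify (13) for all $c\geqslant1.9$.

*Step 1: the case $x\leqslant5$.* We can write $L(T)=L_0(\tilde L(T))$ with independent subordinators whose exponents are $s^{1/3}(1+s)^{2/3}$ and $cs^{3/4}$, respectively. The first has drift one. If $\tilde q_T$ denotes the density of $\tilde L(T)$, then for Borel sets $E\subset[0,x]$,

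$$\mathbb P(L(T)\in E)=\int_0^x\mathbb P(L_0(w)\in E)\,\tilde q_T(w)\,dw.$$

It is thus enough to show that $\tilde q_{T_1}\geqslant\tilde q_{T_2}$ on $(0,x]$. The integral representation of stable densities (Kanter, 1975) reads

$$\tilde q_{T_i}(w)=\frac3{\pi w}\int_0^\pi z_i\,e^{-z_i}\,d\phi,\qquad z_i=\frac{(cT_i)^4}{w^3}\cdot\frac{\sin^3(3\phi/4)\sin(\phi/4)}{\sin^4\phi}.$$

By concavity of the sine, the last fraction is at least $27/256$. Hence $\sqrt{z_1z_2}\geqslant27c^4/(64x)>1$. The logarithmic mean dominates the geometric mean, so $z_2-z_1\geqslant\log(z_2/z_1)$. This is the required inequality $z_1e^{-z_1}\geqslant z_2e^{-z_2}$.

*Step 2: a lower bound for $k$.* Let $\ell(w)=\frac14+\frac12e^{-w}$, whose Laplace transform is $g'/g$. We show that

$$k(w)\geqslant\sqrt{2/x}\;\ell(w)\qquad\text{for }0<w\leqslant x\text{ and }x\geqslant5.\tag{17}$$

For $w\geqslant4$, we insert $|1-v|^{1/2}\geqslant1-v$ into (5) and use $\ell(w)<0.26$. This gives

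$$\sqrt w\,\frac{k(w)}{\ell(w)}\geqslant\frac{c\,\Gamma(5/4)}{0.26\,\pi\sqrt2}\,w^{1/4}\Big(1-\frac5{4w}\Big)\geqslant\frac{1.9\cdot0.204}{0.26}\cdot\frac{11}{16}\,\sqrt2>\sqrt2.$$

For $w\leqslant4$, we expand $g'$ in powers of $1+s$ and invert term by term to obtain

$$\frac{k(w)}{\ell(w)}=\frac{c\,w^{-3/4}}{\Gamma(1/4)}\cdot\frac{3+\sum_{n\geqslant1}a_nw^n/n!}{2+e^w},\qquad a_n=\prod_{j=0}^{n-2}\frac{4j+3}{4j+1}.$$

We claim that the second fraction is at least $w+1/4$. This is equivalent to

$$\tfrac94(1-w)+\tfrac38w^2+\tfrac{19}{120}w^3+\sum_{n\geqslant4}\big(a_n-n-\tfrac14\big)\frac{w^n}{n!}\geqslant0.$$

The cubic is convex on $[0,4]$ and lies above its tangent at $3/2$, which is $\frac9{160}(6-w)>0$. Next, $a_4,\dots,a_7$ equal $\frac{77}{15},\frac{77}{13},\frac{1463}{221},\frac{4807}{663}$. So the term $n=4$ exceeds $0.036\,w^4$, and the terms $n=5,6,7$ are positive. Since $a_n>29/4$ for $n\geqslant7$, the remaining terms sum to at least

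$$-\sum_{n\geqslant8}(n-7)\frac{w^n}{n!}\geqslant-\frac{w^8}{8!}\Big(1-\frac w9\Big)^{-2}\geqslant-0.021\,w^4.$$

This proves the claim. The arithmetic–geometric mean inequality gives $w+1/4\geqslant1.24\,w^{3/4}$, and $\Gamma(1/4)<3.63$. Hence $k(w)/\ell(w)>0.64>\sqrt{2/5}$, which completes the proof of (17).

*Step 3: the case $x>5$.* Write $T_0=\sqrt{2x}$, $T_1=rT_0$ and $T_2=T_0/r$ with $0<r<1$, and let $T=T_2-T_1$. By (17), $T_1k\geqslant2r\ell$ on $(0,x]$.

If $r\geqslant1/2$, we apply Lemma 4.5(a) with the potential density $\varphi=\int_0^\infty q_v\,dv$, whose Laplace transform is $1/g$. Since $q_T*\varphi=\int_T^\infty q_v\,dv\leqslant\varphi$, we get

$$q_{T_2}=q_T*\varphi*\mu\leqslant\varphi*\mu=q_{T_1}\quad\text{a.e. on }(0,x].$$

Continuity gives (13).

If $r<1/2$, we split $T=T'+T''$ with $T'=T_0/2$, so that $T''\geqslant T_0/(2r)$. For $v>0$ we have $\operatorname{Re}g(iv)\geqslant2^{1/4}c\cos(3\pi/8)\sqrt v\geqslant0.8\sqrt v$. Fourier inversion, and Markov's inequality combined with (16), give

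$$\sup q_{T'}\leqslant\frac2{\pi(0.8\,T')^2}\leqslant\frac2x,\qquad\mathbb P(L(T'')\leqslant x)\leqslant\inf_{s>0}e^{sx-T''c\sqrt{2s}}\leqslant e^{-c^2/(4r^2)}.$$

Therefore

$$x\sup_{w\leqslant x}q_T(w)\leqslant2e^{-0.9/r^2}\leqslant r/2\leqslant T_1\inf_{0<w\leqslant x}k(w),$$

and Lemma 4.5(b) yields (13). □

## 5. Discussion and outlook

The weights (2) were proposed because their critical values are convenient to compute. We have shown that all their one-sided boundaries, and the two-sided ones in Theorem 2.4(b) and (c), are level sets of Bayes factors. In these cases the test rejects when the nonnegative supermartingale $h_F(S_t,V_t)/\alpha$, which starts at one, reaches $1/\alpha$. For one-sided tests, the prior $F/\alpha$ is the law of $\Theta_1$ given $\Theta_1<\infty$.

The finite-sample guarantees concern sub-Gaussian pairs. With a general plug-in estimator $\hat\sigma_t$, the coverage of (1) remains asymptotic. Likewise, the pairs that exceed the level in the proof of Proposition 2.3 have a data-dependent $V$, so Theorem 2.4(a) does not assert undercoverage for iid observations.

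The constant in Theorem 2.4(b) is crude: for $\gamma_1=\gamma_2=1/4$ it requires $c\geqslant200$, whereas the proof of (c) needs only $c\geqslant1.9$. Condition (13) involves only one-dimensional densities and can be examined for other parameters in the same way. We have not determined the exact set of levels at which $G\geqslant0$, nor whether this set is always an interval.
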